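\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\def\SU{\mathrm{S}}
\def\SR{\mathrm{Y}}
\def\F{\mathrm{F}}
\def\GR{\mathbb{G}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\cT{\mathcal{T}}
\def\cR{\mathcal{R}}
\def\cL{\mathcal{L}}
\def\cO{\mathcal{O}}
\def\cG{\mathcal{G}}
\def\cF{\mathcal{F}}
\def\la{\lessapprox}
\def\vis{\mathrm{vis}}
\def\gain{\mathrm{gain}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Grassmannian Averaging of Incomplete Gaussian Data\\ at Every Block Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that vectors from an unknown $r$-dimensional subspace $\SU\subset\R^n$ arrive in blocks of size $b$, with each entry observed with probability $p$. One may fill the gaps with zeros, take the leading singular subspace of each block, and average these subspaces on the Grassmannian. The known bound on the bias of this average needs blocks so long that each one is already close to $\SU$.

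We show that standard Gaussian coefficients require no such condition. For fixed $r$ and every $b\ge r$, the bias of the Fr\'echet expectation is at most $\mu/(pn)+\sqrt{\mu/n}$ times a power of $\log(n+b)$, where $\mu$ is the coherence of $\SU$. This covers the range $b\ll1/p$, in which a typical block is nearly orthogonal to $\SU$.

A rank-one example with exact asymptotics shows that the order $1/(pn)$ cannot be improved, and that longer blocks can have larger bias. A rank-two example shows that the law of the coefficients matters: with bounded, well-conditioned coefficients and $pn$ at least polylogarithmic, the average can miss a direction of $\SU$ for all $b$ between a multiple of $\log n$ and $1/p$.
\end{abstract}

\section{Problem Statement}\label{sec:problem}

Let $S\in\R^{n\times r}$, with $r<n$, have orthonormal columns that span a subspace $\SU$. The data are vectors $Sq_1,Sq_2,\dots$, whose coefficients $q_j\in\R^r$ are drawn independently from the law of a random vector $q$. Each entry is revealed independently with probability $p$. After zero-filling, a block of $b\ge r$ vectors is
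\[
Y=[\,\Omega_1Sq_1,\ \dots,\ \Omega_bSq_b\,]\in\R^{n\times b},
\]
where the \emph{masks} $\Omega_j$ are diagonal matrices with independent Bernoulli$(p)$ entries. We write $Q=[q_1,\dots,q_b]$, and let $\SR$ be the span of the $r$ leading left singular vectors of $Y$. Ties are broken uniformly at random, and blocks of rank less than $r$ are discarded. Successive blocks give independent copies of $\SR$ on the Grassmannian $\GR(n,r)$.

Eftekhari, Balzano, and Wakin \cite{EBW} asked whether the average of these subspaces identifies $\SU$. They showed that it is biased in general. Up to logarithmic, coherence, and conditioning factors, they bounded the bias by
\begin{equation}\label{eq:old}
\sqrt{\Big(1\vee\frac nb\Big)\frac r{pn}},
\end{equation}
and accordingly recommended blocks of size comparable to $n$. Their argument bounds the bias by the error of a single block. It therefore gives nothing unless $b\gtrsim r/p$, and it cannot detect any benefit from averaging.

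Related guarantees also rely on accurate or concentrated individual estimates. The closest is due to El Karoui and d'Aspremont \cite{EKA}, who proved that averaging eigenvectors of entrywise subsampled matrices cancels the first-order error when the perturbation is small. One-shot distributed principal component analysis has similar guarantees for complete data and large local samples \cite{GSS,FWWZ}. Intrinsic averages of complete Gaussian blocks are studied in \cite{CHV} under a support condition. The bias that zero-filling or heterogeneous noise causes in one large matrix is treated in \cite{CLCPC,LWW}. For algorithms that pool information across blocks, see the survey \cite{BCL}.

This leaves the following question: \emph{can the average be close to $\SU$ when the subspaces being averaged are far from it?} Theorem \ref{thm:main} answers yes, at every block size, for the Gaussian model singled out in \cite{EBW}. Theorem \ref{thm:sharp} shows that its rate in $pn$ is sharp. Theorem \ref{thm:fail} shows that the answer can be no under the general coefficient assumptions of \cite{EBW}.

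\section{Expectation at Every Block Size}\label{sec:results}

As in \cite{EBW}, let $d_\GR(\mathrm A,\mathrm B)^2$ be the mean of the $r$ squared principal angles between $\mathrm A,\mathrm B\in\GR(n,r)$. A \emph{Fr\'echet expectation} of $\SR$ is any
\begin{equation}\label{eq:frechet}
\F\in\arg\min_{\SU'\in\GR(n,r)}\E\big[d_\GR(\SU',\SR)^2\big].
\end{equation}
Uniqueness is not assumed.

A toy example shows what happens with short blocks. Take $r=1$ and $S=n^{-1/2}[1,\dots,1]^*$, with $pn\gg1$ and $b^2p^2n\ll1$. The columns of $Y$ typically have disjoint supports, so $\SR$ is spanned by the longest one. The cosine of its angle with $\SU$ is about $\sqrt p$, and two different blocks are typically orthogonal. Yet its cosine with a fixed direction orthogonal to $\SU$ is smaller still, of order at most $1/\sqrt n$. The blocks share a faint tilt toward $\SU$, and the task is to show that this tilt decides \eqref{eq:frechet}.

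We use the coherence of $\SU$ and a logarithmic parameter,
\[
\mu:=\frac nr\max_i\|S[i,:]\|_2^2,\qquad \ell:=2r\log(n+b).
\]
Throughout, $C$ and $c$ are positive absolute constants, and $\lesssim$ hides such a constant.

\begin{thm}\label{thm:main}\textbf{\emph{(Bias at every block size)}}
Let $q$ be a standard Gaussian vector. For every $\SU\in\GR(n,r)$, $p\in(0,1]$, and $b\ge r$, every Fr\'echet expectation satisfies
\begin{equation}\label{eq:main}
d_\GR(\F,\SU)\le \ell^{\,Cr}\left(\frac\mu{pn}+\sqrt{\frac\mu n}\right).
\end{equation}
The factor $\ell^{\,Cr}$ can be replaced by $\ell^{\,C}$ unless $\ell^{-C}\le pb\le\ell^{\,C}$.
\end{thm}

\begin{thm}\label{thm:sharp}\textbf{\emph{(Exact bias in an example)}}
Let $r=1$, let $q$ be standard Gaussian, and fix $b$. For even $n$, let half of the entries of $S$ equal $\sqrt{3/(2n)}$ and the rest equal $\sqrt{1/(2n)}$. If $pn\to\infty$ with $pn\le n^{1/8}$, then
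\[
pn\cdot d_\GR(\F,\SU)\longrightarrow\frac{\sqrt3}8\,\Big|\,\E\max_{j\le b}q_j^2-2\,\Big|.
\]
\end{thm}

\begin{thm}\label{thm:fail}\textbf{\emph{(Failure for other coefficients)}}
Let $r=2$ and let $n$ be even. Let the columns of $S$ be the normalized indicator vectors of the two halves of $[1:n]$, so that $\mu=1$. Let $q$ equal $[2,0]^*$ or $[0,1]^*$ with equal probability. If $pn\ge C\log^Cn$ and $C\log n\le b\le1/p$, then every Fr\'echet expectation has a principal angle of $\pi/2-O(n^{-4})$ with $\SU$.
\end{thm}

We comment on these results before proving them.

\begin{rem}\textbf{(Block size)}\label{rem:block}
Suppose that $pn\ge\mu\ell^{\,C}$. With probability $1-O(n^{-10})$, all principal angles between $\SR$ and $\SU$ have cosine at most $3\sqrt{pb}$; this is checked after Lemma \ref{lem:conc}. For instance, let $r$ and $\mu$ be bounded, $p=n^{-1/2}$, and $b=n^{1/4}$. Then $d_\GR(\SR,\SU)\to\pi/2$ in probability, while $d_\GR(\F,\SU)\le n^{-1/2+o(1)}$. Longer blocks need not help either, since the limit in Theorem \ref{thm:sharp} grows like $(\sqrt3/4)\log b$.
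\end{rem}

\begin{rem}\textbf{(Measurements)}
For fixed $r$ and $\mu$, a number of observed entries per vector that is polylogarithmic in $n+b$ makes the bias vanish. When $p\le n^{-1/2}$, the order in \eqref{eq:main} is $1/(pn)$, the square of the best value that \eqref{eq:old} takes at any block size. Theorem \ref{thm:sharp} attains this order. We do not claim that the term $\sqrt{\mu/n}$ is necessary.
\end{rem}

\begin{rem}\textbf{(Coefficients)}
In Theorem \ref{thm:fail}, with high probability, $Q$ has condition number at most $3$ and its row space has coherence at most $2$. These are the only properties of the coefficients used in \cite{EBW}. The block-size condition there is thus necessary in that generality, for $r=2$ and up to logarithms. Short blocks favor their longest columns, so what matters is whether the \emph{longest} coefficient vectors explore all of $\R^r$.
\end{rem}

\begin{rem}\textbf{(Rank)}
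Near $pb=1$, up to powers of $\ell$, singular vectors carried by single columns compete with singular vectors built from the whole block. This is a transition of the kind found in \cite{BBP}, and localization on large diagonal entries is familiar from sparse random graphs \cite{ADK}. Our treatment of the competition costs the exponent $Cr$. Elsewhere the dependence on $r$ is polynomial, with an exponent that we have not optimized. For growing $r$ and long blocks, \eqref{eq:old} may therefore still be the better bound.
\end{rem}

\begin{rem}\textbf{(Implementation)}
By the uniform law of large numbers, almost surely every accumulation point of the empirical Fr\'echet means solves \eqref{eq:frechet}. Our theorems thus describe the limit of averaging. They do not assert that the running average of \cite{CHV} finds this limit, since its support condition fails already in the toy example.
\end{rem}

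\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

We begin with notation. Set
\[
\gamma=\frac\mu{pn},\qquad\epsilon=\sqrt\gamma+\sqrt p,\qquad
\Delta=\sqrt\gamma\,\epsilon=\frac{\mu}{pn}+\sqrt{\frac\mu n},\qquad\omega=1+pb.
\]
We write $x\la y$ if $x\le\ell^{\,C}y$. An event is \emph{likely} if it fails with probability $O(n^{-10})$. We may assume that $\gamma\le\ell^{-C_0}$, where $C_0$ is a large constant chosen last, because \eqref{eq:main} is otherwise trivial. In particular, $n\ge\ell^{\,C_0}$, $p\ge1/n$, and $\epsilon,\Delta\ge n^{-1/2}$.

Rescale $Y$ by $p^{-1/2}$, which does not change $\SR$. Define
\[
N=Y-\sqrt p\,SQ,\qquad B=S^*Y,\qquad Z=P_{\SU^\perp}Y=P_{\SU^\perp}N,\qquad H=Y^*Y=B^*B+Z^*Z.
\]
Let $\rho_j=\|q_j\|^2$ and $D=(1-p)\diag(\rho_j)$. Choose $\bar\rho=C\ell$ so that $b\Pr[\rho_1>\bar\rho]\le n^{-10}$. Given $Q$, the entries of $N$ are independent and centered, with
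\begin{equation}\label{eq:entries}
N[i,j]^2\le r\gamma\rho_j,\qquad\E\big[N[i,j]^2\mid Q\big]\le r\gamma p\rho_j.
\end{equation}
An index set in a subscript selects columns, or a principal submatrix in the case of $D$ and $H$.

\subsection{Reduction and tools}

Let $h(\sigma)=\pi^2/4-\arccos^2\sigma$ on $[0,1]$, continued with slope $2$ for $\sigma>1$. For an $r\times r$ matrix $K$, put $\Psi(K)=\sum_ih(\sigma_i(K))$. The three lemmas below are proved in Section \ref{sec:lemmas}.

\begin{lem}\label{lem:psi}
Let $K,K_0,E\in\R^{r\times r}$ and $0\preceq\Gamma\preceq I$.
\begin{enumerate}
\item[(a)] $|\Psi(K+E)-\Psi(K)|\le\pi\sqrt r\,\|E\|_F$.
\item[(b)] $\Psi(K)-\Psi(\Gamma K)\ge\tr\big((I-\Gamma^2)(KK^*)^{1/2}\big)$.
\item[(c)] If $\sigma_r(K_0)\ge s$ with $0<s\le1$, then $\|\nabla\Psi(K_0)\|\le\pi$ and
\[
|\Psi(K+E)-\Psi(K)-\langle\nabla\Psi(K_0),E\rangle|
\lesssim\sqrt r\,\|E\|_F\min\Big(1,\frac{\|K-K_0\|_F+\|E\|_F}s\Big).
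\]
\end{enumerate}
\end{lem}

Let $U$ contain the $r$ leading left singular vectors of $Y$, with $U=0$ for a discarded block, and set $K=S^*U$. An orthobasis $F$ of $\F$ maximizes $\E\Psi(F^*U)$ among all orthobases. By the polar decomposition, we may take
\[
F=S\Gamma+A,\qquad0\preceq\Gamma\preceq I,\qquad S^*A=0,\qquad A^*A=I-\Gamma^2.
\]
The matrices $\Gamma$ and $A$ are deterministic. It suffices to bound $t:=\|A\|_F\le\sqrt r$, since $d_\GR(\F,\SU)\le\pi t/2$. Define the \emph{visibility} of $\SU$ and the \emph{gain} from leaving it by
\[
\vis=\lambda_{\min}\big(\E(KK^*)^{1/2}\big),\qquad
\gain=\E\big[\Psi(\Gamma K+A^*U)-\Psi(\Gamma K)\big].
\]
Since $\E\Psi(F^*U)\ge\E\Psi(K)$, Lemma \ref{lem:psi}(b) gives $\vis\cdot t^2\le\gain$. We will find $w\ge\sqrt p$ and $\chi\ge1$ such that
\begin{equation}\label{eq:goal}
w\la\chi(\vis+n^{-10}),\qquad\gain\la w\Delta t+n^{-10}.
\end{equation}
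These bounds imply that $t^2\la\chi(\Delta t+n^{-9})$, and hence that $t\la\chi\Delta$.

The first probabilistic tool is a concentration bound.

\begin{lem}\label{lem:conc}
Fix $Q$ with $\max_j\rho_j\le\bar\rho$. It is likely that
\begin{gather*}
\max_j\|S^*\Omega_jS-pI\|\la p\sqrt\gamma,\qquad\|B-\sqrt p\,Q\|\la\sqrt{\gamma\omega},\\
\|Z^*Z-D\|+\|H-D-pQ^*Q\|\la\sqrt\gamma\,\omega.
\end{gather*}
These bounds pass to every subset of the columns.
\end{lem}

This lemma does not suffice, because its error $\sqrt\gamma$ can be far larger than the tilt $\sqrt p$. The next one controls errors along a \emph{fixed} direction on a finer scale. Let $\widehat Y$ and $\widehat N$ be $Y$ and $N$ with column $j$ divided by $\sqrt{\rho_j}$.

\begin{lem}\label{lem:leak}
Fix $Q$ with $0<\rho_j\le\bar\rho$, and a partition $[1:b]=\cT\cup\cR$ with $|\cT|\la1$. Let $\lambda_0>0$ and $\delta\in(0,1]$, with $1/\delta\la1$. Expectations below are over the masks.
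\begin{enumerate}
\item[(a)] Fix $x\in\R^n$ and $W\succeq0$ with $\|W\|\le(1-\delta/4)\lambda_0$. Then $\phi(s)=x^*(I-sW/\lambda_0)^{-1}\widehat N_\cT$ satisfies
\[
\E\sup_{0\le s\le1}\big(\|\phi(s)\|+\|\phi'(s)\|\big)^2\la\gamma p\|x\|^2.
\]
\item[(b)] Suppose that $\lambda_0\ge(1+\delta)\|D_\cR\|$ and $\omega\la\lambda_0$. Let $\mathcal C$ be the event that the bounds of Lemma \ref{lem:conc} hold for the columns in $\cR$. For fixed $a\perp\SU$, put $\beta_a(\lambda)=a^*Z_\cR(\lambda-Z_\cR^*Z_\cR)^{-1}B_\cR^*$. Then
\[
\E\Big[1_{\mathcal C}\sup_{\lambda\ge\lambda_0}\|\beta_a(\lambda)\|\Big]\la\Delta\|a\|,\qquad
\E\big[1_{\mathcal C}1_{\{\lambda_r(H)\ge\lambda_0\}}\|U^*a\|\big]\la\Delta\|a\|.
\]
\end{enumerate}
\end{lem}

We also need two small-ball facts. Suppose that an $r\times r$ matrix has independent columns, and that each column $z$ satisfies $\Pr[|x^*z|<s]\la s$ for all unit $x$ and $s>0$. Its least singular value is at least $r^{-1/2}$ times the least distance from a column to the span of the others. Conditioning on those other columns, as in \cite{RV}, gives
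\begin{equation}\label{eq:sb}
\Pr[\sigma_r<s]\la s.
\end{equation}
Second, if $X\ge0$ and $\Pr[X<s]\la s$ for all $s>0$, then for every $x\ge0$,
\begin{equation}\label{eq:log}
\E\min(1,x/X)=\int_0^1\Pr[X<x/y]\,dy\la x+1/n.
\end{equation}

We now distinguish three regimes, using large constants $C_1$ and $C_2$. The constants are chosen in the order $C_1,C_2,C_0$.

\subsection{Long blocks: $pb\ge\ell^{\,C_1}$}

It is likely that $\sigma_r(Q)^2\ge3b/4$ \cite{Ver}. By Lemma \ref{lem:conc}, it is then likely that $\lambda_r(H)\ge\sigma_r(B)^2\ge pb/2$ and $\|Z\|^2\le pb/8$. A unit vector in $\SR$ has the form $Yv$ with $\|v\|^2\le1/\lambda_r(H)$, and its component in $\SU^\perp$ is $Zv$. Therefore
\begin{equation}\label{eq:visible}
\sigma_r(K)^2\ge1-\|Z\|^2/\lambda_r(H),
\end{equation}
and $\vis\ge1/2$. Apply Lemma \ref{lem:leak}(b) to the columns of $A$, with $\cT=\emptyset$ and $\lambda_0=pb/2$. Together with Lemma \ref{lem:psi}(a), this proves \eqref{eq:goal} with $w=\chi=1$.

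\subsection{Short blocks with dense sampling: $pb<\ell^{\,C_1}$ and $p>\ell^{-C_2}$}

Here $b\la1$ and $1/p\la1$. For a unit vector $a\perp\SU$, we have $\|U^*a\|\le\|Y^*a\|/\sigma_r(B[:,1:r])$. If $\max_j\rho_j\le\bar\rho$, then $\|Y^*a\|\la\zeta$, where
\[
\zeta^2=\frac1p\sum_j\|S^*\Omega_ja\|^2,\qquad\E\zeta^2\le\frac{b\mu r}n\la\Delta^2.
\]
Condition on masks that satisfy the first bound of Lemma \ref{lem:conc}. This fixes $\zeta$, and the columns of $B$ become independent Gaussian vectors with covariance at least $(p/4)I$. By \eqref{eq:sb} and \eqref{eq:log}, $\E\|U^*a\|\la\Delta$. Hence $\gain\la\Delta t$.

For the visibility, fix a unit vector $x\in\R^r$. Let $\Phi$ denote the sum of the $r$ largest eigenvalues, and let $V$ contain the $r$ leading eigenvectors of $H$. Put $z=B^*x$, $z_0=\sqrt p\,Q^*x$, and $H_0=D+pQ^*Q$. Ky Fan's maximum principle gives
\begin{align*}
\|H\|\,\|K^*x\|^2\ge\|V^*z\|^2&\ge\Phi(H)-\Phi(H-zz^*),\\
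\Phi(H_0)-\Phi(H_0-z_0z_0^*)&\ge\|V_0^*z_0\|^2,
\end{align*}
where $V_0$ contains $r$ leading eigenvectors of $H_0-z_0z_0^*$. By Lemma \ref{lem:conc}, it is likely that $\|H\|\la1$ and that the two differences of $\Phi$ agree up to an error $\la\sqrt\gamma$.

Flipping the sign of the component $x^*q_j$ of any $q_j$ changes neither $\rho_j$ nor $H_0-z_0z_0^*$. Averaging $\|V_0^*z_0\|^2$ over these signs gives at least $pr\min_j(x^*q_j)^2$. This exceeds $cp/b^2$ with probability at least $1/2$. For large $C_0$, it follows that $1\la\E\|K^*x\|^2$. Since $(KK^*)^{1/2}\succeq KK^*$, we again obtain \eqref{eq:goal} with $w=\chi=1$.

\subsection{Short blocks with sparse sampling: $pb<\ell^{\,C_1}$ and $p\le\ell^{-C_2}$}

This is the main case. We have $\omega\la1$. The exponents hidden below do not depend on $C_2$ or $C_0$, so $\epsilon$ may be taken smaller than any fixed power of $1/\ell$ that appears.

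\emph{Step 1: Heavy and light columns.}
Let $f$ be the $\chi^2_r$ density and let $\bar f(s)=\Pr[\rho_1>s]$. Since $f(y)\ge cf(s)$ for $s\le y\le s+\min(s,1)$,
\begin{equation}\label{eq:hazard}
sf(s)\lesssim(1+s)\bar f(s).
\end{equation}
Put $k=100\ell$ and $\delta=c\ell^{-2}$, with $c$ small. Integrating \eqref{eq:hazard} yields
\begin{equation}\label{eq:tail}
\bar f\big((1+10\delta)s\big)\ge\Big(1-\frac1{8k}\Big)\bar f(s),\qquad s\le\bar\rho.
\end{equation}
If $b\le4k$, set $\tau=0$. Otherwise define $\tau$ by $b\bar f(\tau)=2k$, so that $c\le\tau\le\bar\rho$. Let $\cT=\{j:\rho_j>\tau\}$, let $\cR$ be its complement, and write $\rho_{(1)}>\rho_{(2)}>\cdots$ for the ordered values. By Chernoff's inequality, it is likely that
\begin{equation}\label{eq:radii}
\rho_{(1)}\le\bar\rho,\qquad|\cT|\le4k,\qquad\rho_{(r)}>(1+10\delta)\tau.
\end{equation}
Let $g$ be the minimum of $1$ and all $|\log(\rho_i/\rho_j)|$ with distinct $i,j\in\cT$. A union bound over pairs and \eqref{eq:hazard} give
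\begin{equation}\label{eq:gap}
\Pr[g<s,\ \rho_{(1)}\le\bar\rho]\la s.
\end{equation}

\emph{Step 2: The light columns have a deterministic spectral edge.}
If $\tau=0$, then $\cR$ is empty and we set $\Lambda=0$. Otherwise we use the secular equation for a low-rank perturbation, as in \cite{BGN}. For $\lambda>\tau$, the number of eigenvalues of $\diag(\rho_j)_{j\in\cR}+pQ_\cR^*Q_\cR$ above $\lambda$ equals the number of eigenvalues above $1$ of
\[
\Pi(\lambda)=p\sum_{j=1}^b1_{\{\rho_j\le\tau\}}\frac{q_jq_j^*}{\lambda-\rho_j}.
\]
By rotation invariance, $\E\Pi(\lambda)=\eta(\lambda)I$. Here $\lambda\eta(\lambda)$ is decreasing and $\eta(\lambda)\le pb/(\lambda-\tau)$. Let $\Lambda$ be the least $\lambda\ge(1+2\delta)\tau$ with $\eta(\lambda)\le1$. Then $\eta((1+\delta/2)\Lambda)\le(1+\delta/2)^{-1}$. If $\Lambda>(1+2\delta)\tau$, then also $\eta((1-\delta/2)\Lambda)\ge(1-\delta/2)^{-1}$.

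At both arguments, the summands of $\Pi$ have norm at most $p/\delta$. By the matrix Chernoff inequality \cite{Tropp}, all eigenvalues of $\Pi$ lie on the same side of $1$ as $\eta$, except with probability $r\exp(-c\delta^3/p)$. Lemma \ref{lem:conc} transfers this to $H_\cR$ with an error $\la\epsilon$. So it is likely that
\begin{equation}\label{eq:edge}
\|H_\cR\|\le(1+\delta)\Lambda,\qquad\text{and}\qquad
\lambda_r(H_\cR)\ge(1-\delta)\Lambda\ \text{ if }\Lambda>(1+2\delta)\tau.
\end{equation}

Let $\cG_0$ be the event that \eqref{eq:radii} and \eqref{eq:edge} hold, together with Lemma \ref{lem:conc} for the columns in $\cR$. It depends only on the $\rho_j$ and on the coefficients and masks in $\cR$. Let $\cG\subset\cG_0$ also require the conclusions of Lemma \ref{lem:conc} for $Y$, and for $\widehat Y$ with its normalized coefficients. The event $\cG$ is likely, so its complement contributes $\la n^{-10}$ to the gain.

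\emph{Step 3: When the light columns compete.}
Define
\[
\cL=\{\rho_{(r)}>(1+3\delta)\Lambda\},\qquad\cO=\{\rho_{(1)}\le(1-3\delta)\Lambda\}.
\]
We claim that, for some $1\le\chi\le\ell^{\,Cr}$,
\begin{equation}\label{eq:step3}
\Pr[\cL^c]\la\chi(\vis+n^{-10}),\qquad
\E\big[1_{\cG\cap\cL^c}\|A^*U\|_F\big]\la\Pr[\cL^c]\,\Delta t.
\end{equation}
If $\Lambda\le(1+6\delta)\tau$, then $\cG\subset\cL$ and \eqref{eq:step3} holds with $\chi=1$. This includes the case $pb\le c\delta$, by the bound on $\eta$.

Suppose instead that $\Lambda>(1+6\delta)\tau$. On $\cG$ we have $\lambda_r(H)\ge(1-\delta)\Lambda\ge(1+\delta)\tau$. The event $\cL$ depends only on $Q$, so Lemma \ref{lem:leak}(b) with $\lambda_0=(1+\delta)\tau$ gives the second bound in \eqref{eq:step3}. On $\cG\cap\cO$ we also have $\|Z\|^2\le(1-2\delta)\Lambda$. By \eqref{eq:visible},
\[
\vis\ge\sqrt\delta\,\Pr[\cG\cap\cO].
\]
To compare $\cO$ with $\cL^c$, put $x=\bar f((1+3\delta)\Lambda)$ and $x'=\bar f((1-3\delta)\Lambda)$. Then $x\le x'\le2k/b\le1/2$. Moreover, $b(x'-x)\le1/4$, either by \eqref{eq:tail} or by the choice of $\bar\rho$. Since $\Pr[\cO]=(1-x')^b$,
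\[
\Pr[\cL^c]=\sum_{i<r}\binom bix^i(1-x)^{b-i}
\le r(4k)^{r-1}(1-x)^b\le2r(4k)^{r-1}\Pr[\cO].
\]
This proves \eqref{eq:step3} with $\chi=2r(4k)^{r-1}$.

\emph{Step 4: The singular vectors on $\cG\cap\cL$.}
Put $W=Y_\cR Y_\cR^*$ and $\lambda_0=(1+2\delta)\Lambda$. For positive $\lambda\ge\lambda_0$, define
\[
G(\lambda)=(I-W/\lambda)^{-1}=I+Y_\cR(\lambda-H_\cR)^{-1}Y_\cR^*.
\]
On $\cG_0$, we have $G\succeq I$, and both $G$ and its derivative in $s=\lambda_0/\lambda$ have norm $\la1$. When $\tau=0$, simply $G=I$. In that case $\beta_a=0$ and Lemma \ref{lem:leak}(a) is used with $W=0$.

Lemma \ref{lem:conc} and $p\sqrt b\la\sqrt p$ give $\|\widehat Y_\cT^*\widehat Y_\cT-I\|\la\epsilon$ and $\|Y_\cR^*\widehat Y_\cT\|\la\epsilon$. Thus there is a deterministic $\epsilon'\la\epsilon$ such that, for all these $\lambda$,
\begin{equation}\label{eq:iso}
\|\widehat Y_\cT^*G(\lambda)\widehat Y_\cT-I\|\le\epsilon',\qquad
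\|\widehat Y_\cT^*G(\lambda)^2\widehat Y_\cT-I\|\le\epsilon'.
\end{equation}
By a Schur complement, the number of eigenvalues of $H$ above $\lambda$ is the number of positive eigenvalues of $\widehat Y_\cT^*G(\lambda)\widehat Y_\cT-\diag(\lambda/\rho_j)_{j\in\cT}$. On $\cL$, it follows that $\lambda_i:=\lambda_i(H)$ satisfies
\begin{equation}\label{eq:eig}
|\lambda_i/\rho_{(i)}-1|\le\epsilon',\qquad\lambda_i>\lambda_0,\qquad i\le r.
\end{equation}
Let $u_i$ be the $i$th column of $U$. The equation $YY^*u_i=\lambda_iu_i$ reads
\begin{equation}\label{eq:u}
u_i=G(\lambda_i)\widehat Y_\cT\alpha_i,\qquad
\alpha_i=\diag(\rho_j/\lambda_i)_{j\in\cT}\,\widehat Y_\cT^*u_i.
\end{equation}
By \eqref{eq:iso}, $\|\alpha_i\|=1+O(\epsilon')$ and $\|\diag(\lambda_i/\rho_j-1)\alpha_i\|\lesssim\epsilon'$. Let $j_i$ be the index of $\rho_{(i)}$. If $g\ge C\epsilon'$, then \eqref{eq:eig} gives $|\lambda_i/\rho_j-1|\ge cg$ for $j\ne j_i$. After choosing the sign of $u_i$, we conclude that
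\begin{equation}\label{eq:alpha}
\|\alpha_i-e_{j_i}\|\la\min(1,\epsilon/g).
\end{equation}
This also holds, trivially, when $g<C\epsilon'$.

Write $\theta_j=q_j/\|q_j\|$, so that column $j$ of $\widehat Y$ is $\sqrt p\,S\theta_j+\widehat N[:,j]$. Define two $r\times r$ matrices by
\[
K_0[:,i]=\sqrt p\,S^*G(\rho_{(i)})S\theta_{j_i},\qquad
E_0[:,i]=A^*G(\rho_{(i)})\widehat N[:,j_i].
\]
Let $X_S$ be the sum of $\sup_s(\|\phi(s)\|+\|\phi'(s)\|)$ from Lemma \ref{lem:leak}(a) over the columns $x$ of $S$. Define $X_A$ in the same way from the columns of $A$. Let $X_\beta$ be the sum of $\sup_{\lambda\ge\lambda_0}\|\beta_a(\lambda)\|$ over the columns $a$ of $A$. Let $\cF$ be generated by $Q$ and the masks in $\cR$. By Lemma \ref{lem:leak},
\begin{equation}\label{eq:X}
1_{\cG_0}\E[X_S^2\mid\cF]\la\gamma p,\qquad
1_{\cG_0}\E[X_A^2\mid\cF]\la\gamma p\,t^2,\qquad
\E[1_{\cG_0}X_\beta]\la\Delta t.
\end{equation}
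Projecting $(\lambda-W)G(\lambda)S=\lambda S$ onto $\SU^\perp$ gives $a^*G(\lambda)S=\beta_a(\lambda)S^*G(\lambda)S$ for $a\perp\SU$. Hence $\|A^*G(\lambda)S\|\la X_\beta$. Substituting \eqref{eq:eig} and \eqref{eq:alpha} into \eqref{eq:u}, we obtain on $\cG\cap\cL$ that
\begin{align}
\|K-K_0\|_F&\la\sqrt p\,\epsilon/g+X_S,\label{eq:K}\\
\|A^*U-E_0\|_F&\la\sqrt p\,X_\beta+X_A\min(1,\epsilon/g).\label{eq:E}
\end{align}
Also, $\|E_0\|_F\la X_A$ throughout $\cG_0\cap\cL$.

\emph{Step 5: Visibility.}
Condition on all $\rho_j$ and on the coefficients and masks in $\cR$, within $\cG_0\cap\cL$. The directions $\theta_{j_i}$ remain independent and uniform on the sphere. The matrices $S^*G(\rho_{(i)})S\succeq I$ are fixed. So \eqref{eq:sb} shows that $\varsigma:=\min(1,\sigma_r(K_0)/\sqrt p)$ satisfies, conditionally,
\begin{equation}\label{eq:varsigma}
\Pr[\varsigma<s]\la s.
\end{equation}
Suppose that $\Pr[\cL]\ge1/2$. By \eqref{eq:gap}, \eqref{eq:X}, and \eqref{eq:varsigma}, with probability at least $1/4$ the event $\cG\cap\cL$ occurs with $g,\varsigma\ge\ell^{-C}$ and $X_S\la\sqrt{\gamma p}$. On that event, \eqref{eq:K} gives $\sigma_r(K)\ge\sqrt p\,\ell^{-C}/2$. Hence $\sqrt p\la\vis$. If instead $\Pr[\cL]<1/2$, then $\sqrt p\le2\Pr[\cL^c]$. In both cases, \eqref{eq:step3} yields the first part of \eqref{eq:goal} with
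\[
w=\sqrt p+\Pr[\cL^c].
\]

\emph{Step 6: Cancellation of the first-order gain.}
Lemma \ref{lem:psi}(a), \eqref{eq:step3}, \eqref{eq:X}, and \eqref{eq:E} already give $\gain\la w\sqrt\gamma\,t+n^{-10}$. Thus $t\la\chi\sqrt\gamma$. If $t>1/2$, then $t\le2t^2\la\chi^2\Delta$ and we are done.

Assume therefore that $t\le1/2$, so that $\sigma_r(\Gamma K_0)\ge\sqrt p\,\varsigma/2$. On $\cG\cap\cL$, replace $A^*U$ by $E_0$ using Lemma \ref{lem:psi}(a), and then apply Lemma \ref{lem:psi}(c) at $\Gamma K_0$. This gives
\[
\Psi(\Gamma K+A^*U)-\Psi(\Gamma K)=\langle\nabla\Psi(\Gamma K_0),E_0\rangle+\mathrm{Rem},
\]
where, by \eqref{eq:K} and \eqref{eq:E},
\[
|\mathrm{Rem}|\la\sqrt p\,X_\beta+X_A\min\Big(1,\frac{\sqrt p\,\epsilon/g+X_S+X_A}{\sqrt p\,\varsigma}\Big).
\]
The matrix $K_0$ and the event $\cG_0\cap\cL$ are $\cF$-measurable, while $\E[E_0\mid\cF]=0$. The linear term therefore integrates to zero over $\cG_0\cap\cL$. By Cauchy--Schwarz, restricting to $\cG\cap\cL$ changes its integral by $\la\sqrt{\gamma p}\,t\,n^{-5}\le\sqrt p\,\Delta t$.

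For the remainder, condition on $\cF$ and use Cauchy--Schwarz with \eqref{eq:X}:
\[
\E\big[1_{\cG\cap\cL}|\mathrm{Rem}|\big]
\la\sqrt p\,\Delta t+\sqrt{\gamma p}\,t\;\E\Big[1_{\cG_0\cap\cL}\min\Big(1,\frac\epsilon{g\varsigma}\Big)\Big].
\]
Apply \eqref{eq:log} twice, first with \eqref{eq:varsigma} and then with \eqref{eq:gap}. The last expectation is $\la\epsilon$. Since $\sqrt\gamma\,\epsilon=\Delta$, the event $\cG\cap\cL$ contributes $\la\sqrt p\,\Delta t$ to the gain. Together with \eqref{eq:step3}, this proves the second part of \eqref{eq:goal}.

In every regime, we have shown that $t\la\chi^2\Delta$ with $\chi\le\ell^{\,Cr}$. Moreover, $\chi=1$ unless $c\delta<pb<\ell^{\,C_1}$. Theorem \ref{thm:main} follows.

\section{Proof of Theorem \ref{thm:sharp}}

In this section, constants may depend on $b$. Put $m=pn$ and $X_j=\|\Omega_jS\|^2/p$. Then $X_j\to1$ in probability, $\Pr[X_j<1/2]\le e^{-cm}$, and $X_j\ge1/(2m)$ whenever $X_j\ne0$. Let $J$ maximize $q_j^2X_j$, and set $u=\Omega_JS/\|\Omega_JS\|$, with $u=0$ if $Y=0$.

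The supports of the columns are disjoint except with probability $O(pm)$, and then $u$ spans $\SR$. Also, $h(x)=\pi x+O(x^2)$, and $\E(a^*u)^2\le\sum_j\E\|\Omega_ja\|^2=bp$ for unit $a$. Hence $\E\Psi(a^*U)=\pi\E|a^*u|+O(pm)$, uniformly in $a$. Let $v=\E u$. Comparing $F$ with $v/\|v\|$ gives
\begin{equation}\label{eq:cmp}
\E|F^*u|\ge\|v\|-O(pm).
\end{equation}

We first compute $v$. Define $\psi(x)=b\,x^{-1/2}\Pr[xq_1^2>\max_{j\ge2}q_j^2X_j]$, where an empty maximum is zero. Then
\[
v[i]=\sqrt p\,S[i]\,\kappa_i,\qquad\kappa_i=\E\psi\big(X^{(i)}+S[i]^2/p\big),
\]
where $X^{(i)}$ is $X_1$ with coordinate $i$ omitted. Let $\kappa_+$ and $\kappa_-$ be the values of $\kappa_i$ at the large and small entries of $S$. If $X'$ is $X_1$ with one coordinate of each kind omitted, then
\[
\kappa_+-\kappa_-=(1-p)\,\E\Big[\psi\Big(X'+\frac3{2m}\Big)-\psi\Big(X'+\frac1{2m}\Big)\Big].
\]
For the $\chi_1^2$ density $f$, the function $sf(s)$ is bounded and uniformly continuous. Thus $|\psi'(x)|\lesssim x^{-3/2}$, and $\psi,\psi'$ converge locally uniformly to $\psi_\infty,\psi'_\infty$, where $\psi_\infty$ is obtained by setting $X_j=1$. We have $\psi_\infty(1)=1$. Differentiating the Gaussian density in its variance gives
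\[
\psi_\infty'(1)=-\tfrac12+\tfrac12\big(\E\max_jq_j^2-1\big).
\]
The event $X'<1/2$ has exponentially small probability. Therefore $\kappa_\pm\to1$ and $m(\kappa_+-\kappa_-)\to\psi_\infty'(1)$. The two halves of $S$ have squared norms $3/4$ and $1/4$, so $\|v\|\sim\sqrt p$ and the angle $\varphi$ between $v$ and $S$ satisfies
\begin{equation}\label{eq:phi}
m\varphi\to\tfrac{\sqrt3}4|\psi_\infty'(1)|.
\end{equation}

It remains to compare $F$ with $v$. Write $F=\Gamma S+A$ and $t=\|A\|$ as before. Then $\E(A^*\Omega_jS)^2\lesssim p^2t^2/m$. Splitting according to whether $X_J\ge1/2$ gives $\E|A^*u|\lesssim\sqrt{p/m}$. So \eqref{eq:cmp} forces $\Gamma\to1$. For $x>0$, the negative part of $x+y$ is at most $\min(|y|,y^2/(4x))$. The same split, with $x=\Gamma S^*u$ and $y=A^*u$, now gives
\[
\E|F^*u|-F^*v\lesssim\sqrt p\,(t^2/m+e^{-cm}).
\]
Let $\vartheta$ be the angle between $F$ and $v$. Since $t\le\vartheta+\varphi$, we find from \eqref{eq:cmp} that
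\[
\vartheta^2\lesssim(\vartheta^2+\varphi^2)/m+e^{-cm}+m\sqrt p.
\]
The assumption $m\le n^{1/8}$ gives $m\sqrt p=o(m^{-2})$. Hence $\vartheta=o(1/m)$, and \eqref{eq:phi} proves Theorem \ref{thm:sharp}.

\section{Proof of Theorem \ref{thm:fail}}

Let $\mathrm V$ be the coordinate subspace of the first half of $[1:n]$. Columns with $q_j=[2,0]^*$ lie in $\mathrm V$, and the others lie in $\mathrm V^\perp$. Thus $H$ is block diagonal, with blocks $H^{(1)}$ and $H^{(2)}$. Since $b\ge C\log n$, it is likely that the first block has at least two columns. Also $p\le1/b\le0.1$. Lemma \ref{lem:conc} does not use Gaussianity, and it shows that, on a likely event,
\[
\lambda_2(H^{(1)})\ge4(1-p)-0.1\ge3.5,\qquad\|H^{(2)}\|\le1+pb+0.1\le2.1.
\]
So the event $\cG=\{\lambda_2(H^{(1)})>\|H^{(2)}\|\}$ is likely, and $\SR\subset\mathrm V$ on $\cG$.

The matrix $M=\E[1_\cG UU^*]$ is invariant under permutations of the first $n/2$ coordinates. It therefore has one eigenvalue along $S[:,1]$ and another on the orthogonal complement of that vector in $\mathrm V$. The second is at least $1/n$, because $\tr M=2\Pr[\cG]$ and the first is at most $\Pr[\cG]$.

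For the first, note that $Y$ is entrywise nonnegative. By the Perron--Frobenius theorem, it has a nonnegative leading left singular vector $u$, and $(S[:,1]^*u)^2\ge2/n$ on $\cG$. Averaging $UU^*$ over the tie-breaking gives a matrix that dominates $uu^*/b$. Since $b\le n$, we conclude that $M\succeq n^{-2}P_{\mathrm V}$.

Choose a plane in $\mathrm V$ that contains $P_{\mathrm V}\F$, with orthobasis $S'$. We may write $F=S'\Gamma+A$, with $0\preceq\Gamma\preceq I$ and $A=P_{\mathrm V^\perp}F$. On $\cG$ we have $F^*U=\Gamma S'^*U$. By optimality of $\F$ and Lemma \ref{lem:psi}(b),
\[
0\ge\E\big[\Psi(S'^*U)-\Psi(F^*U)\big]\ge n^{-2}\|A\|_F^2-O(n^{-10}).
\]
Hence $\|F^*S[:,2]\|\le\|A\|_F\lesssim n^{-4}$, which proves Theorem \ref{thm:fail}.

\section{Proofs of Lemmas \ref{lem:psi}--\ref{lem:leak}}\label{sec:lemmas}

\subsection{Proof of Lemma \ref{lem:psi}}

With $\sigma=\cos\theta$, we have $h'(\sigma)=2\theta/\sin\theta\in[2,\pi]$ and $|h''|\le2$. Part (a) follows from Mirsky's inequality $\sum_i(\sigma_i(K+E)-\sigma_i(K))^2\le\|E\|_F^2$ \cite{Bhatia}.

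For (b), let $M=(KK^*)^{1/2}$, and let $\|\cdot\|_*$ be the nuclear norm. Since $\sigma_i(\Gamma K)\le\sigma_i(K)$ and $h'\ge2$,
\[
\Psi(K)-\Psi(\Gamma K)\ge2\tr M-2\|\Gamma M\|_*.
\]
The claim follows from $2\|\Gamma M\|_*\le2\|\Gamma M^{1/2}\|_F\|M^{1/2}\|_F\le\tr(\Gamma^2M)+\tr M$.

For (c), the gradient of $\Psi$ at a nonsingular matrix is obtained by replacing each singular value $\sigma$ with $h'(\sigma)$. Its norm is thus at most $\pi$. If $\|K-K_0\|_F+\|E\|_F>s/2$, the claim follows from (a). Otherwise all singular values on the segment from $K$ to $K+E$ are at least $s/2$. The function $\operatorname{sign}(x)h'(|x|)$ is $O(1/s)$-Lipschitz on $|x|\ge s/2$. A scalar function has the same Lipschitz constant, in Frobenius norm, when applied to symmetric matrices \cite{Bhatia}. Applying this to symmetric dilations gives $\|\nabla\Psi(K+xE)-\nabla\Psi(K_0)\|_F\lesssim\|K+xE-K_0\|_F/s$. Integrating over $x\in[0,1]$ proves (c).

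\subsection{Proof of Lemma \ref{lem:conc}}

We use the matrix Bernstein inequality \cite{Tropp} in the following form. Consider independent, centered, symmetric matrices of size at most $n+b$, with $\|X_i\|\le R$ and $\|\sum_i\E X_i^2\|\le\sigma^2$. Then $\|\sum_iX_i\|\la\sigma+R$, except with probability $(n+b)^{-20}$.

The matrix $S^*\Omega_jS-pI$ is such a sum, with $R\le r\gamma p$ and $\sigma^2\le r\gamma p^2$. A union bound over $j$ gives the first claim. Column $j$ of $B-\sqrt p\,Q=S^*N$ is $p^{-1/2}(S^*\Omega_jS-pI)q_j$. Summing the squared column norms gives the second claim.

Let $x_i\in\R^b$ be the $i$th row of $N$. These rows are independent, and $\sum_i\E x_ix_i^*=D$. By \eqref{eq:entries} and the scalar Bernstein inequality, there is $R\la\gamma\omega$ with $\Pr[\|x_i\|^2>R]\le(n+b)^{-20}$. Replace by zero every row that exceeds this bound. It is likely that no row changes, and the mean of $\sum_ix_ix_i^*$ changes by $\la nb\gamma(n+b)^{-20}$. The truncated sum has variance at most $R\|D\|$. Therefore it is likely that
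\[
\|N^*N-D\|\la\sqrt{\gamma\omega}+\gamma\omega\la\sqrt\gamma\,\omega.
\]
The last claim now follows from $Z^*Z=N^*N-(S^*N)^*(S^*N)$, $H=B^*B+Z^*Z$, and $\sqrt p\,\|Q\|\la\sqrt\omega$.

\subsection{Proof of Lemma \ref{lem:leak}}

For (a), the vector $(I-sW/\lambda_0)^{-1}x$ and its first two derivatives have norm $\la\|x\|$ on $[0,1]$. By \eqref{eq:entries}, $\E\|\phi^{(i)}(s)\|^2\la\gamma p\|x\|^2$ for $i=0,1,2$. The claim follows from
\[
\sup_s\|\phi^{(i)}(s)\|\le\|\phi^{(i)}(0)\|+\int_0^1\|\phi^{(i+1)}(s)\|\,ds,\qquad i=0,1.
\]

For (b), note that $\|Z_\cR\|^2\le(1-\delta/4)\lambda_0$ on $\mathcal C$, because $C_0$ is large. For $\lambda\ge\lambda_0$, both $R=(\lambda-Z_\cR^*Z_\cR)^{-1}$ and $R_0=(\lambda-D_\cR)^{-1}$ then have norm $\la1/\omega$. Take $\|a\|=1$ and put $\xi=Z_\cR^*a=N_\cR^*a$. Its entries are independent and centered, with variance $\la\gamma p$. In particular, $\E\|\xi\|\la\sqrt{\gamma\omega}$. The resolvent identity gives
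\[
\beta_a(\lambda)=\sqrt p\,\xi^*R_0Q_\cR^*+\xi^*R_0(B_\cR-\sqrt p\,Q_\cR)^*+\xi^*R_0(Z_\cR^*Z_\cR-D_\cR)RB_\cR^*.
\]
On $\mathcal C$, the last two terms have norm $\la\|\xi\|\sqrt{\gamma/\omega}$, uniformly in $\lambda$. They contribute $\la\gamma$ in expectation. The first term vanishes as $\lambda\to\infty$, so its expected supremum is at most
\[
\int_{\lambda_0}^\infty\E\big\|\sqrt p\,\xi^*R_0^2Q_\cR^*\big\|\,d\lambda
\la\int_{\lambda_0}^\infty\frac{\sqrt{\gamma p\,\omega}}{(\lambda-\|D_\cR\|)^2}\,d\lambda\la\sqrt{\gamma p}.
\]
Since $\gamma+\sqrt{\gamma p}=\Delta$, this proves the bound on $\beta_a$.

Finally, let $u,v$ be unit left and right singular vectors of $Y$ with squared singular value $\lambda\ge\lambda_0$. The rows of $Hv=\lambda v$ in $\cR$ give
\[
v_\cR=R\big(Z_\cR^*Z_\cT v_\cT+\sqrt\lambda\,B_\cR^*S^*u\big).
\]
Substituting this into $\sqrt\lambda\,a^*u=a^*Zv$ yields
\[
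a^*u=\lambda^{-1/2}a^*(I-Z_\cR Z_\cR^*/\lambda)^{-1}N_\cT v_\cT+\beta_a(\lambda)S^*u.
\]
Condition on the masks in $\cR$ and apply part (a) with $W=Z_\cR Z_\cR^*$. Since $\rho_j\le\bar\rho$ and $1/\lambda_0\la1$, the first term is bounded, for all such singular vectors at once, by a random variable with mean $\la\sqrt{\gamma p}$. The second term was bounded above. Summing over the $r$ columns of $U$ completes the proof of Lemma \ref{lem:leak}.

\end{document}
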